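\documentclass[9pt]{IEEEtran}
\usepackage{times,amsmath,amssymb,mathrsfs,cite}

\newcommand{\eq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newtheorem{ass}{Assumption}

\title{Exact Worst-Case Stabilizability Conditions for Sequence-Based Control with Random Delays and Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider disturbance-free non-linear plants with a Lyapunov function that contracts by a factor $\rho$ under state feedback and grows by at most $\alpha$ under zero input. Measurements may be lost, control packets may be delayed or lost, and both links are driven by a finite Markov chain. There are no acknowledgments, and an empty actuator buffer gives zero input. For every horizon $N$, we find necessary and sufficient conditions for all such plants to be stochastically stabilizable. In the i.i.d.\ case they are weaker than the sufficient condition of Quevedo and Jurado. We also show that, under delays, that condition does not ensure stability of the protocol for which it was stated. Our protocol sends exponentially many input values per packet, which is in general unavoidable for an actuator that only selects among received values. If the horizon may exceed its minimum by a constant depending only on the network, then $N+O(1)$ values suffice.
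\end{abstract}

\section{Introduction}
In a \emph{Networked Control System} (NCS), measurements and commands may be late or may never arrive. \emph{Sequence-based Control} (SBC) counters this by sending inputs for $N$ time steps in each packet and storing them at the actuator. The stored inputs should have been predicted from the input history that the plant really experienced, a property known as prediction consistency \cite{gpw09,fgpv11}. Recent designs such as \cite{psh23,bh25} assume bounded delays and dropout bursts, and let the plant side report which packets it has used.

For network effects with unbounded support, linear plants are studied in \cite{gm10,fdh13}, and sufficient conditions for non-linear plants with Markovian dropouts are given in \cite{qn12}. The work \cite{lqlv20} gives sufficient conditions for two correlated Markov links without delays, using a controller that knows the transmission outcomes. Closest to our setting is the paper of Quevedo and Jurado \cite{qj14}, which treats non-linear plants with i.i.d.\ delays and dropouts and no acknowledgments. Building on \cite{qg13}, its main theorem asserts stochastic stability if $\alpha\Omega<1$, where $\Omega$ depends on $\rho$, $N$ and the network. Whatever the horizon, this requires $\alpha$ times the end-to-end loss probability to be less than one. Correlated delays and dropouts are left there as future work.

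In the present work, we correct and strengthen that theorem. We first show that it fails for the protocol of \cite{qj14} when packets are delayed. We then give a consistent protocol with the same horizon and buffer length, and find exactly when it stabilizes all plants with given $(\alpha,\rho)$ over a Markov-modulated network (Theorem~\ref{thm:main}). No scheme of the same horizon that applies zero on an empty buffer does better, even with acknowledgments. One consequence is that every $\alpha$ can be tolerated with a finite horizon, unless a link loses all packets. Another is that, if the expected Lyapunov function itself is to be summable, each link has to pass its own test and the losses of the two links do not accumulate. Finally, we study the packet length needed at and near the minimal horizon (Proposition~\ref{prop:lists} and Theorem~\ref{thm:short}).

Several ingredients have precedents. Selection among candidate inputs at the actuator is standard in networked predictive control \cite{lmrc06}. The use of small moments comes from jump linear systems \cite{flf94}. For linear plants, it is known that relays with memory make the worst link of a cascade decisive \cite{gdhmh09}.

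\paragraph*{Notation}
$\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. We write $|\cdot|$ for the Euclidean norm or the length of a word, $\one$ for the all-ones vector and $1\{\cdot\}$ for an indicator. We set $0^0=1$. The class $\mathscr K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. All maps are measurable.

\section{NCS Architecture}
The plant is
\begin{equation}\label{eq:plant}
x(k+1)=f(x(k),u(k)),\quad k\in\N_0,
\end{equation}
with $x\in\R^{n_x}$, $u\in\U\subseteq\R^{n_u}$, $0\in\U$ and $f(0,0)=0$. We keep the plant hypotheses of \cite{qj14}, leaving out the case $\alpha<1$, in which no control is needed.

\begin{ass}\label{ass:plant}
There are $\kappa\colon\R^{n_x}\to\U$, a function $V$, $\varphi_1,\varphi_2\in\mathscr K_\infty$ and $0\le\rho<1\le\alpha$ such that, for all $x$,
\begin{gather*}
\varphi_1(|x|)\le V(x)\le\varphi_2(|x|),\\
V(f(x,\kappa(x)))\le\rho V(x),\qquad V(f(x,0))\le\alpha V(x).
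\end{gather*}
The state $x(0)$ is independent of the network, and $\E\{V(x(0))\}<\infty$.
\end{ass}

\subsubsection{Network Effects and Buffering}
Let $\gamma(k)=1$ if the controller receives $x(k)$ at time $k$, and $\gamma(k)=0$ if this measurement is lost. A control packet sent at time $k$, called packet $k$, arrives at time $k+\delta(k)$, where $\delta(k)\in\N_0\cup\{\infty\}$.

\begin{ass}\label{ass:net}
The channel state $\{\xi(k)\}_{k\in\mathbb Z}$ is a stationary irreducible finite Markov chain with transition matrix $\Pi$. Given this chain, the pairs $(\gamma(k),\delta(k))$ are independent, with a joint law that depends only on $\xi(k)$. Moreover, $\Prob\{\gamma(k)=1\}>0$ and $\Prob\{\delta(k)<\infty\}>0$.
\end{ass}

The links may thus be correlated in time and with each other. For $N\in\N$, let
\begin{equation}
e(k)\eq1\{\delta(k-j)>j\text{ for }0\le j<N\}.
\end{equation}
If $e(k)=1$, then no packet sent in $(k-N,k]$ has arrived by time $k$, and the buffer is empty.

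\begin{defi}\label{def:scheme}
A \emph{scheme of horizon $N$} determines $u(k)$ from the network realization and the measurements $\{x(j):0\le j\le k,\ \gamma(j)=1\}$, subject to $u(k)=0$ whenever $e(k)=1$.
\end{defi}

We use this wide class for converse results. It allows acknowledgments, arbitrary packets and arbitrary computation at the actuator.

\subsubsection{Sequence-Based Controller}
In \cite{qj14}, a packet is sent only if $\gamma(k)=1$. Its effective delay is therefore $\tau(k)=\delta(k)$ if $\gamma(k)=1$, and $\tau(k)=\infty$ otherwise. The packet holds the first $N$ inputs of the nominal closed loop started at $x(k)$. The actuator applies the entry for the current time from the newest packet received, or zero if there is no such entry.

\begin{ex}\label{ex:linear}
Take $f(x,u)=2x+u$, $\kappa(x)=-3x/2$, $V(x)=|x|$, $N=2$ and $\tau(k)\equiv1$. The buffer is never empty after time $0$, so $\Omega=0$ and \cite[Thm.~1]{qj14} asserts stability. However, $x(1)=2x(0)$ and $x(k+1)=2x(k)-\frac34x(k-1)$ for $k\ge1$. Hence
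\[
x(k)=\big((3/2)^{k+1}-(1/2)^{k+1}\big)x(0).
\]
\end{ex}

The gap is in the proof of \cite[Lemma~3]{qj14}, which equates the predicted and the true state. They may differ if the buffer was empty while the packet was in transit.

To avoid this, we predict along every possible history. For binary words $w$, define $\Phi_\emptyset(x)=x$ and
\[
\Phi_{w0}(x)=f(\Phi_w(x),0),\quad
\Phi_{w1}(x)=f\big(\Phi_w(x),\kappa(\Phi_w(x))\big).
\]
Let $S(k)=\max\{0\le j\le k:\gamma(j)=1\}$, with $\max\emptyset=-\infty$. The \emph{tree scheme} with memory $W\in\N_0$ operates as follows.

The controller sends packet $k$ if and only if $k-S(k)\le W$. The packet contains $k$, the stamp $S(k)$ and the values
\begin{equation}\label{eq:tree}
\kappa\big(\Phi_w(x(S(k)))\big),\qquad k\le S(k)+|w|<k+N,
\end{equation}
of which there are at most $2^W(2^N-1)$.

The actuator sets $b(k)=1$ if a packet sent in $(k-N,k]$ has arrived by time $k$. It then takes the newest such packet, with stamp $S$ say, and applies the value indexed by $w=b(S)\cdots b(k-1)$. Otherwise it sets $b(k)=0$ and $u(k)=0$.

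The actuator needs neither $f$ nor $\kappa$. Since $b(k)=1$ from the arrival of a packet until its expiry, all branches but one can be discarded on arrival. The actuator therefore retains at most $N$ input values, together with the last $W+N$ bits $b(k)$.

\section{NCS Design Model}
\begin{lem}\label{lem:consistent}
In the tree scheme, $\{b(k)\}$ depends only on the network, and $u(k)=\kappa(x(k))$ whenever $b(k)=1$.
\end{lem}
\begin{IEEEproof}
The first claim holds by construction. If the second holds before time $k$, then $x(k)=\Phi_{b(S)\cdots b(k-1)}(x(S))$ for all $0\le S\le k$. By \eqref{eq:tree}, it then holds at time $k$.
\end{IEEEproof}

Put $\mu(k)\eq\rho+(\alpha-\rho)e(k)$. Our conditions involve
\begin{equation}
\begin{split}
\pi_N&\eq\Prob\{e(k)=1\},\\
\Lambda_N&\eq\lim_{k\to\infty}\big(\E\{\mu(0)\cdots\mu(k-1)\}\big)^{1/k},\\
r_s&\eq\lim_{k\to\infty}\big(\Prob\{\gamma(0)=\dots=\gamma(k-1)=0\}\big)^{1/k}.
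\end{split}
\end{equation}
To compute the limits, consider
\[
X(k)\eq\big(\xi(j),\gamma(j),\min\{\delta(j),N\}\big)_{k-N<j\le k}.
\]
On its values of positive probability, this is a stationary irreducible finite Markov chain. Denote its transition matrix by $P$ and its stationary distribution by $\varpi$. Both $\mu(k)$ and $g(k)\eq\gamma(k-N+1)$ are functions of $X(k)$, so we may set
\[
Q\eq P\operatorname{diag}(\mu),\qquad Q_s\eq P\operatorname{diag}(1-g).
\]
The expectation and probability in the two limits equal $\varpi^TQ^k\one$ and $\varpi^TQ_s^k\one$. Hence $\Lambda_N$ and $r_s$ are the spectral radii of $Q$ and $Q_s$. The largest row sum of a non-negative matrix is at least its spectral radius, so
\begin{equation}\label{eq:lower}
\varpi^TQ^k\one\ge\varpi_{\min}\Lambda_N^k,\qquad
\varpi^TQ_s^k\one\ge\varpi_{\min}r_s^k,
\end{equation}
where $\varpi_{\min}>0$ is the smallest entry of $\varpi$. Since $Q_s\le P$ and $Q_s\ne P$, the Perron--Frobenius theorem gives $r_s<1$.

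Note that $\pi_N$ and $\Lambda_N$ depend on the network only through the law of $\{\delta(k)\}$, and $r_s$ only through the law of $\{\gamma(k)\}$.

\section{The i.i.d.\ Case}
The network model of \cite{qj14} corresponds to the following special case of Assumption~\ref{ass:net}.

\begin{ass}\label{ass:iid}
The processes $\{\gamma(k)\}$ and $\{\delta(k)\}$ are i.i.d.\ and independent of each other, with $\Prob\{\gamma(k)=1\}=q>0$, $\Prob\{\delta(k)=i\}=p_i$ and $p_\infty<1$.
\end{ass}

Define
\begin{equation}\label{eq:omega}
\begin{split}
v_n(q)&\eq\prod_{i=1}^{\min\{n,N\}}\Big(1-q\sum_{l=0}^{N-i}p_l\Big),\\
H(q)&\eq\sum_{n\ge1}\rho^{n-1}v_n(q),\qquad
\Omega(q)\eq\frac{H(q)}{1+\rho H(q)}.
\end{split}
\end{equation}
By independence, $\pi_N=v_N(1)$.

\begin{lem}\label{lem:iid}
Under Assumption~\ref{ass:iid}, $\Lambda_N<1$ if and only if $\alpha\Omega(1)<1$. The constant $\Omega$ of \cite[Thm.~1]{qj14} equals $\Omega(q)$, and
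\begin{equation}\label{eq:compare}
\Omega(q)\ge\max\{\Omega(1),1-q\}.
\end{equation}
The inequality is strict if $q<1$ and $0<\sum_{l<N}p_l<1$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:iid}.
\end{IEEEproof}

The failure in Example~\ref{ex:linear} is not confined to special networks. An arbitrarily small probability of delay is enough.

\begin{prop}\label{prop:fail}
Let Assumption~\ref{ass:iid} hold, with $q\sum_{l<N}p_l<1$ and $p_d>0$ for some $1\le d<N$. For all $0<\rho<1\le\alpha$, there is a continuous scalar plant satisfying Assumption~\ref{ass:plant} for which the protocol of \cite{qj14} gives $|x(k)|\to\infty$ almost surely.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:fail}.
\end{IEEEproof}

Each such network has $\Omega(q)<1$, so the proposition includes cases with $\alpha\Omega(q)<1$. The protocol therefore has to be changed if only Assumption~\ref{ass:plant} is imposed on the plant.

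\section{Stability Analysis}
\begin{defi}
As in \cite{qj14}, we call the NCS \emph{stochastically stable} if $\sum_{k}\E\{\varphi(|x(k)|)\}<\infty$ for some $\varphi\in\mathscr K_\infty$. We call it \emph{$V$-stable} if $\sum_k\E\{V(x(k))\}<\infty$.
\end{defi}

$V$-stability implies stochastic stability, which implies $x(k)\to0$ almost surely. For quadratic $V$, it is a mean-square notion.

The key step is to separate long sensor outages from the effects of the actuator link. For $M\in\N$, let $a(k)$ be the number of consecutive zeros of $g$ ending at time $k$, truncated at $M$. Set
\[
\nu(k)\eq\begin{cases}\mu(k)&\text{if }a(k)<M,\\ \alpha&\text{if }a(k)=M.\end{cases}
\]
Let $\F_k$ be the $\sigma$-field generated by $(\xi(j),\gamma(j),\delta(j))$, $j\le k$.

\begin{lem}\label{lem:drift}
Let Assumptions~\ref{ass:plant} and~\ref{ass:net} hold. The tree scheme with $W\ge M+N$ satisfies
\begin{equation}\label{eq:path}
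V(x(k+1))\le\nu(k)V(x(k)),\qquad k\ge M+N.
\end{equation}
If $\max\{\Lambda_N,\alpha r_s\}<1$, then there are $M\in\N$, $C<\infty$ and $\lambda\in(0,1)$ such that
\begin{equation}\label{eq:product}
\E\{\nu(l+1)\cdots\nu(k)\mid\F_l\}\le C\lambda^{k-l},\qquad k\ge l.
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:drift}.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:net} hold, and fix $N\in\N$ and $0\le\rho<1\le\alpha$.
\begin{enumerate}
\item[(a)] If
\begin{equation}\label{eq:condV}
\max\{\Lambda_N,\alpha r_s\}<1,
\end{equation}
then, for all sufficiently large $W$, the tree scheme makes every plant satisfying Assumption~\ref{ass:plant} $V$-stable, and $\E\{V(x(k))\}$ decays exponentially.
\item[(b)] If
\begin{equation}\label{eq:condS}
\alpha^{\pi_N}\rho^{1-\pi_N}<1,
\end{equation}
then, for all sufficiently large $W$, the tree scheme makes every such plant stochastically stable.
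\item[(c)] There is a plant, with an initial distribution, satisfying Assumption~\ref{ass:plant} that no scheme of horizon $N$ makes $V$-stable if \eqref{eq:condV} fails, or stochastically stable if \eqref{eq:condS} fails.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The sensor link does not appear in \eqref{eq:condS}. The network statistics enter the design only through lower bounds on $N$ and $W$. Part (c) is a worst-case statement, and a particular plant may tolerate a worse network.

\begin{cor}\label{cor:iid}
Under Assumptions~\ref{ass:plant} and~\ref{ass:iid}, condition \eqref{eq:condV} reads
\[
\alpha\max\{\Omega(1),1-q\}<1.
\]
The condition $\alpha\Omega(q)<1$ of \cite{qj14} implies \eqref{eq:condV}, which implies \eqref{eq:condS}. If $\alpha\Omega(q)<1$, then the tree scheme gives $V$-stability for every $W\ge0$.
\end{cor}
\begin{IEEEproof}
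We have $r_s=1-q$, and $\Lambda_N\ge\alpha^{\pi_N}\rho^{1-\pi_N}$ by Jensen's inequality. Lemma~\ref{lem:iid} now gives all claims but the last. For any $W$ and $k\ge N$, $b(k)=0$ implies $\tau(k-j)>j$ for $0\le j<N$. The last claim follows from Lemma~\ref{lem:consistent} and from Lemma~\ref{lem:iid} applied with $\tau$ in place of $\delta$.
\end{IEEEproof}

\begin{rem}[Silent controller]
If transmission is impossible when $\gamma(k)=0$, then Theorem~\ref{thm:main} applies with $(\gamma,\delta)$ replaced by $(1,\tau)$. In the i.i.d.\ case, $\alpha\Omega(q)<1$ is then the exact condition for $V$-stability. For stochastic stability it is \eqref{eq:condS} with $\pi_N=v_N(q)$.
\end{rem}

Lemma~\ref{lem:consistent} relies on exact predictions. With disturbances, an occasional pause stops prediction errors from accumulating.

\begin{cor}[Disturbances]\label{cor:dist}
Let Assumptions~\ref{ass:plant} and~\ref{ass:net} and \eqref{eq:condV} hold, and let $f$, $\kappa$ and $V$ be globally Lipschitz. Add a disturbance $\omega(k)$ to the right side of \eqref{eq:plant}, where $\sup_k\E\{|\omega(k)|\}<\infty$ and $(x(0),\omega)$ is independent of the network. Modify the tree scheme by forcing $b(k)=0$ and $u(k)=0$ in the first $W+N$ steps of each block of $J$ steps. If first $W$ and then $J$ are chosen large enough, then $\sup_k\E\{V(x(k))\}<\infty$.
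\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:dist}.
\end{IEEEproof}

\section{Packet Length}
The packets \eqref{eq:tree} grow exponentially with $N$. To see whether this can be avoided, consider \emph{$K$-list schemes} of horizon $N$. Here packet $k$ carries at most $K$ input values, determined by $x(0),\dots,x(k)$ and the arrivals before time $k$. The actuator causally applies either zero or a value from a received packet sent in $(k-N,k]$.

\begin{prop}\label{prop:lists}
Let $N\ge2$, $\alpha=1.05$ and $\rho=0.945$, and let Assumption~\ref{ass:iid} hold with $q=1$ and $p_{N-1}=p_\infty=1/2$. Then $\alpha\Omega(q)<1$. Nevertheless, there is a (discontinuous) plant satisfying Assumption~\ref{ass:plant} that no $K$-list scheme of horizon $N$ with $K\le\frac12\exp((N-1)/8)$ makes stochastically stable.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:lists}.
\end{IEEEproof}

Thus, for large $N$, no list scheme with the horizon and packet length of \cite{qj14} can validate the condition $\alpha\Omega<1$ in general. With a somewhat longer horizon, however, two branches of the tree are enough. They resemble the optimistic and pessimistic predictions of \cite{bh25}, where reports from the plant side tell the controller which one to send. Here both are sent.

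Fix $D,L\in\N$. In the \emph{two-sequence scheme}, the controller transmits at every step after it has received a measurement. With $S=S(k)$, packet $k$ contains $k$, $S$ and the following $N+L$ values:
\begin{itemize}
\item a \emph{running sequence} $\kappa(\Phi_{1^{j-S}}(x(S)))$, for the times $k\le j<k+N$;
\item a \emph{start sequence} $\kappa(\Phi_{0^{k+D-S}1^i}(x(S)))$, for the times $k+D+i$, $0\le i<L$.
\end{itemize}
The actuator alternates between \emph{pauses}, in which $u=0$, and \emph{runs}. The first pause begins at time $0$. After a pause begins at time $t$, the next run begins at $s=k+D$, where $k$ is the first time with $S(k)>t$ and $\delta(k)\le D$. The run first uses the start sequence of that packet. At each time $j\ge s+L$, it uses the running sequence of a received packet sent in $(j-N,j]$ with stamp at least $s$. The first time there is no such packet, a new pause begins. The scheme has horizon $N$ if $N\ge D+L$.

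Let $r_D$ and $r_\infty$ be the spectral radii of
\[
\Pi\operatorname{diag}(\Prob\{\delta>D\mid\xi\})\quad\text{and}\quad
\Pi\operatorname{diag}(\Prob\{\delta=\infty\mid\xi\}).
\]
They are the decay rates of the probabilities of long stretches with $\delta>D$ and $\delta=\infty$, respectively. By continuity and the Perron--Frobenius theorem, $r_D\to r_\infty<1$ as $D\to\infty$. Since $e(k)=1$ requires $N-D$ consecutive delays larger than $D$, it follows that $\pi_N\to0$ geometrically. Hence there is a smallest horizon $N^\star$ satisfying \eqref{eq:condS}. For fixed $\rho$ and a fixed network, $N^\star=O(\log\log\alpha)$ as $\alpha\to\infty$.

\begin{thm}\label{thm:short}
Let Assumptions~\ref{ass:plant} and~\ref{ass:net} hold.
\begin{enumerate}
\item[(a)] There are integers $D$, $L$ and $m\ge D+L$, depending only on the network, such that the two-sequence scheme with $N=N^\star+m$ gives stochastic stability.
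\item[(b)] If $\alpha\max\{r_s,r_\infty\}<1$, then the scheme gives $V$-stability for some $D$ and all large $L$, even if the running sequences are omitted. Otherwise, no scheme of any finite horizon makes the plant of Theorem~\ref{thm:main}(c) $V$-stable.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:short}.
\end{IEEEproof}

In the i.i.d.\ case, one sequence per packet thus gives $V$-stability whenever $\alpha\max\{1-q,p_\infty\}<1$. The condition of \cite{qj14} requires $\alpha(1-q+qp_\infty)<1$.

\section{Numerical Study}
We use the data of the example in \cite{qj14}: $\rho=1/2$, $q=0.9$, $(p_0,\dots,p_5)=(0.2,0.25,0.25,0.1,0.1,0.05)$ and $p_\infty=0.05$. The table gives the supremum of the values of $\alpha$ admitted by each condition, computed from \eqref{eq:omega}.
\begin{center}
\begin{tabular}{c|ccc}
$N$ & $\alpha\Omega(q)<1$ & Condition \eqref{eq:condV} & Condition \eqref{eq:condS}\\ \hline
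1 & 1.110 & 1.125 & 1.189\\
2 & 1.423 & 1.510 & 2.416\\
3 & 2.253 & 2.730 & 95.4\\
4 & 3.279 & 4.584 & $1.26\cdot10^{11}$\\
$\to\infty$ & 6.897 & 10 & $\infty$
\end{tabular}
\end{center}
For the plant of that example, with $\alpha\approx1.618$, the tree scheme achieves stochastic stability with $N=2$, whereas $\alpha\Omega(q)<1$ needs $N\ge3$. The last column concerns the stability notion of \cite{qj14}. It guarantees almost sure convergence and summability of a small moment of $V$, but not of $V$ itself.

\section{Conclusions}
For plants described by the rates $\alpha$ and $\rho$, we have found the exact worst-case limits of SBC with a given horizon and zero default input, under Markov-modulated delays and dropouts. They are attained without acknowledgments. For stochastic stability, two sequences per packet come within a network-dependent additive constant of the minimal horizon. The exact trade-off between horizon and packet length remains open, as does the analogous problem for actuators that hold their last input.

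\appendices

\section{Proof of Lemma~\ref{lem:iid}}\label{app:iid}
Let $j_1<\dots<j_m$. The event $e(j_1)=\dots=e(j_m)=1$ constrains each $\delta(T)$ only through the last $j_l$ in $[T,T+N-1]$, if there is one, by requiring $\delta(T)>j_l-T$. For $l<m$ and $n=j_{l+1}-j_l$, the times assigned to $j_l$ are those with $N-\min\{n,N\}\le j_l-T\le N-1$. The event therefore has probability $\pi_N\prod_{l<m}v_{j_{l+1}-j_l}(1)$. Expanding the product of the factors $\rho+(\alpha-\rho)e(j)$ and summing over all gaps gives
\[
\sum_{k\ge0}\E\Big\{\prod_{j=0}^{k-1}\mu(j)\Big\}
=\frac1{1-\rho}+\frac{(\alpha-\rho)\pi_N}{(1-\rho)^2}
\sum_{m\ge0}\big((\alpha-\rho)H(1)\big)^m.
\]
By \eqref{eq:lower}, the left side is finite if and only if $\Lambda_N<1$. If $\pi_N=0$, then $v_1(1)=0$ and $H(1)=0$. So in all cases the right side is finite if and only if $(\alpha-\rho)H(1)<1$, that is, $\alpha\Omega(1)<1$.

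In \cite{qj14}, $\Omega=\sum_{j\ge1}\Prob\{\Delta=j\}\rho^{j-1}$, where $\Delta$ is the return time to zero of the buffer length chain of \cite[Lemma~1]{qj14}. If $A$ denotes $N$ minus the buffer length, that chain moves as $A\mapsto\min\{A+1,\tau',N\}$, where $\tau'$ is a fresh copy of $\tau(k)$. Started at $N$, it is at $N$ after $n$ steps with probability $v_n(q)$. The renewal equation
\[
v_n(q)=\sum_{j=1}^n\Prob\{\Delta=j\}v_{n-j}(q),\qquad v_0(q)=1,
\]
gives $H(q)=\Omega\,(1+\rho H(q))$, so $\Omega=\Omega(q)$.

Finally, $v_n(q)\ge v_n(1)$ gives $\Omega(q)\ge\Omega(1)$, and $\Omega(q)\ge\Prob\{\Delta=1\}=v_1(q)\ge1-q$. Under the additional hypotheses, $v_1(q)$ exceeds both $v_1(1)$ and $1-q$, so both inequalities are strict.

\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}
For $A\ge\alpha$, let $\mathcal I=[(\rho/A)^{N-1},\rho/\alpha]\subset(0,1)$. Choose a bounded continuous $\psi$ with $\psi(0)=\alpha$, $\psi(1)=\rho$ and $\psi=A$ on $\mathcal I$. Put $f(x,u)=x\psi(u/x)$ for $x\ne0$, and $f(0,u)=0$. This plant is continuous and satisfies Assumption~\ref{ass:plant} with $\U=\R$, $\kappa(x)=x$, $V(x)=|x|$ and $x(0)=1$.

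We claim that $c(k)\eq x(k+1)/x(k)\in\{\rho,\alpha,A\}$. An empty buffer gives $c(k)=\alpha$. If packet $T$ is used at time $k$, then $u(k)=\rho^{k-T}x(T)$ with $k-T<N$, so
\[
\frac{u(k)}{x(k)}=\prod_{j=T}^{k-1}\frac{\rho}{c(j)}.
\]
By induction, this ratio is $1$ if all these $c(j)$ equal $\rho$, and lies in $\mathcal I$ otherwise. Then $c(k)=\rho$ or $c(k)=A$, respectively, which proves the claim.

For $k\ge N$, consider the event that $\tau(k-d)=d$ and $\tau(j)\ge N$ for all other $j\in[k-N,k]$. Its probability $\eta$ is positive and does not depend on $A$. On this event the buffer is empty at time $k-1$, and packet $k-d$ is used at time $k$. Hence $c(k)=A$. The ergodic theorem gives
\[
\liminf_{k\to\infty}\tfrac1k\log x(k)\ge\eta\log A+(1-\eta)\log\rho
\]
almost surely. The right side is positive for large $A$.

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
Let $k\ge M+N$ and $a(k)<M$. A measurement was received at time $k-N+1-a(k)\ge0$. Every $T\in(k-N,k]$ therefore has $T-S(T)<M+N\le W$, so all these packets were sent and $b(k)=1-e(k)$. Lemma~\ref{lem:consistent} and Assumption~\ref{ass:plant} give \eqref{eq:path}. If $a(k)=M$, they give \eqref{eq:path} because $\rho\le\alpha$.

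Choose $\lambda\in(0,1)$ with $\max\{\Lambda_N,\alpha r_s\}<\lambda^3$, and put
\[
h=\sum_{n\ge0}\lambda^{-3n}Q^n\one,\qquad
h_s=\sum_{n\ge0}\lambda^{-3n}(\alpha Q_s)^n\one.
\]
Then $h,h_s\ge\one$, $Qh\le\lambda^3h$ and $\alpha Q_sh_s\le\lambda^3h_s$. Let $B$ be $\alpha$ times the largest entry of $h$ and $h_s$. Set $c=B/(\lambda^2-\lambda^3)$, and choose $M$ with $cB\lambda^M\le\lambda-\lambda^3$. Define
\[
\Psi(k)=h(X(k))+c\lambda^{M-a(k)}h_s(X(k)).
\]
Write $X=X(k)$ and $a=a(k)$. Since $\nu(k+1)=\mu(k+1)$ unless $a\ge M-1$,
\[
\E\{\nu(k+1)h(X(k+1))\mid\F_k\}\le\lambda^3h(X)+B\,1\{a\ge M-1\}.
\]
If $g(k+1)=1$, then $a(k+1)=0$; otherwise $a(k+1)\le a+1$. Splitting into these cases and using $\nu\le\alpha$,
\begin{multline*}
\E\{\nu(k+1)\,c\lambda^{M-a(k+1)}h_s(X(k+1))\mid\F_k\}\\
\le cB\lambda^M+c\lambda^{M-a+2}h_s(X).
\end{multline*}
The choices of $M$ and $c$ ensure that
\begin{align*}
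cB\lambda^M&\le(\lambda-\lambda^3)h(X),\\
B\,1\{a\ge M-1\}&\le c\lambda^{M-a}(\lambda-\lambda^2)h_s(X).
\end{align*}
Adding up, $\E\{\nu(k+1)\Psi(k+1)\mid\F_k\}\le\lambda\Psi(k)$. Since $1\le\Psi\le(1+c)B$, iteration gives \eqref{eq:product} with $C=(1+c)B$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
(a) Take $M$ from Lemma~\ref{lem:drift} and $W\ge k_0\eq M+N$. In each of the first $k_0$ steps, $V$ grows by a factor of at most $\alpha$. As $x(0)$ is independent of the network, \eqref{eq:path} and \eqref{eq:product} give
\[
\E\{V(x(k))\}\le C\alpha^{k_0}\lambda^{k-k_0}\E\{V(x(0))\},\qquad k\ge k_0.
\]

(b) If $\rho=0$, then \eqref{eq:condS} means $\pi_N<1$, and it remains true after a small increase of $\rho$. So assume $\rho>0$. For $0<\varepsilon\le1$, Assumption~\ref{ass:plant} also holds with $V^\varepsilon$, $\varphi_i^\varepsilon$, $\alpha^\varepsilon$ and $\rho^\varepsilon$. The spectral radius $\Lambda(\varepsilon)$ of the irreducible matrix $P\operatorname{diag}(\mu^\varepsilon)$ is a simple eigenvalue, hence differentiable in $\varepsilon\in\R$. At $\varepsilon=0$ it equals $1$, with left and right eigenvectors $\varpi$ and $\one$. Thus
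\[
\Lambda'(0)=\varpi^TP\operatorname{diag}(\log\mu)\one
=\pi_N\log\alpha+(1-\pi_N)\log\rho<0.
\]
Since $r_s<1$, a small $\varepsilon>0$ satisfies $\max\{\Lambda(\varepsilon),\alpha^\varepsilon r_s\}<1$. Part (a), applied to $V^\varepsilon$, gives stochastic stability with $\varphi=\varphi_1^\varepsilon$.

(c) Let $\U=[0,1]\times\R$, $V(x)=|x|$ and
\[
f(x,u)=\begin{bmatrix}(\alpha-(\alpha-\rho)u_1)x_1\\ \alpha x_2+u_2\end{bmatrix},\quad
\kappa(x)=\begin{bmatrix}1\\(\rho-\alpha)x_2\end{bmatrix}.
\]
Then $f(x,\kappa(x))=\rho x$ and $f(x,0)=\alpha x$. Let $x_1(0)=1$, and let $x_2(0)$ be uniform on $[-1,1]$. Every scheme of horizon $N$ has
\begin{equation}\label{eq:x1}
x_1(k)\ge\mu(0)\cdots\mu(k-1).
\end{equation}
If $\gamma(0)=\dots=\gamma(k-1)=0$, then $x_2(k)-\alpha^kx_2(0)$ is a function of the network alone. On this event, the conditional mean of $|x_2(k)|$ given the network is at least $\alpha^k/2$. By \eqref{eq:lower},
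\[
\E\{V(x(k))\}\ge\tfrac12\varpi_{\min}\max\{\Lambda_N,\alpha r_s\}^k,
\]
which excludes $V$-stability if \eqref{eq:condV} fails.

Now suppose \eqref{eq:condS} fails. If $\pi_N=1$, then $x_1(k)\ge1$ for all $k$. Otherwise $\rho>0$ and $\E\{\log\mu(k)\}\ge0$. Condition on $X(0)$, and sample $\sum_{j=0}^{k-1}\log\mu(j)$ at the successive returns of $X(k)$ to $X(0)$. This gives a random walk with integrable increments. Their mean is the mean return time multiplied by $\E\{\log\mu(k)\}$, hence non-negative. Almost surely the walk exceeds $-1$ infinitely often, by the strong law of large numbers if the mean is positive and by the Chung--Fuchs recurrence theorem if it is zero. In all cases, \eqref{eq:x1} shows that $x(k)\not\to0$ almost surely, which excludes stochastic stability.

\section{Proof of Corollary~\ref{cor:dist}}\label{app:dist}
Take $M$ from Lemma~\ref{lem:drift} and $W\ge M+N$, and consider the block starting at $l=iJ$. A value applied at a time $k\ge l+W+N$ has stamp at least $k-N+1-W>l$. The bits and stamps used in the block depend only on the network and, relative to $l$, form one of finitely many patterns. For each pattern, the states $x(l),\dots,x(l+J)$ are globally Lipschitz functions of $x(l)$ and the disturbances in the block. If these disturbances vanish, the proofs of Lemma~\ref{lem:consistent} and \eqref{eq:path} apply after the forced pause. Hence, for some constant $C_J$,
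\begin{multline*}
V(x(l+J))\le\alpha^{W+N}V(x(l))\prod_{j=l+W+N}^{l+J-1}\nu(j)\\
+C_J\sum_{j=l}^{l+J-1}|\omega(j)|.
\end{multline*}
The state $x(l)$ is determined by $x(0)$, $\omega$ and $\F_{l-1}$. Choose $J$ with $\alpha^{W+N}C\lambda^{J-W-N}\le1/2$. By \eqref{eq:product},
\[
\E\{V(x(l+J))\}\le\tfrac12\E\{V(x(l))\}+JC_J\sup_k\E\{|\omega(k)|\}.
\]
This bounds the expectations at block boundaries. Within a block, the same comparison bounds $V(x(k))$ by $\alpha^JV(x(l))$ plus the disturbance term.

\section{Proof of Proposition~\ref{prop:lists}}\label{app:lists}
Here $v_n(1)=1/2$ for all $n\ge1$. So $\Omega(1)=1/(2-\rho)$, and $\alpha\Omega(1)<1$ because $\alpha+\rho<2$.

Identify $\R^2$ with $\mathbb C$, take $\U=\mathbb C$, and write $x=|x|\exp(2\pi\mathrm i\theta)$ with $\theta\in[0,1)$. Let $\kappa(x)=x$, $V(x)=|x|$, $x(0)=1$ and
\[
f(x,u)=\begin{cases}
\rho|x|\exp(\pi\mathrm i(\theta+1))&\text{if }u=x,\\
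\alpha|x|\exp(\pi\mathrm i\theta)&\text{otherwise.}
\end{cases}
\]
Assumption~\ref{ass:plant} holds. Put $d=N-1$ and $z(k)=1\{u(k)=x(k)\}$. Since $\theta(k+1)=(\theta(k)+z(k))/2$, for $k\ge d$ the integer $\lfloor2^d\theta(k)\rfloor$ determines the word $z(k-d)\cdots z(k-1)$.

Let $y(k)=1\{\delta(k-d)=d\}$ for $k\ge d$, and $y(k)=0$ for $k<d$. Only packet $k-d$ can be used at time $k$, and $x(k)\ne0$. Hence $\zeta(k)\eq y(k)-z(k)\ge0$.

Fix $k\ge2d$. The values in packet $k-d$ determine a set $\mathcal L$ of at most $K$ words such that $z(k)=1$ implies $z(k-d)\cdots z(k-1)\in\mathcal L$. This set depends only on $y(j)$, $j<k-d$, so it is independent of the fair bits $y(k-d),\dots,y(k)$. By Hoeffding's inequality, $y(k-d)\cdots y(k-1)$ lies within Hamming distance $d/4$ of $\mathcal L$ with probability at most $K\exp(-d/8)\le1/2$.

With probability at least $1/4$, therefore, this distance exceeds $d/4$ and $y(k)=1$. In that case either $\zeta(k)=1$, or the $z$-word lies in $\mathcal L$ and differs from the $y$-word in more than $d/4$ places. Thus
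\[
\E\{\zeta(k)\}+\frac4d\sum_{j=k-d}^{k-1}\E\{\zeta(j)\}\ge\frac14.
\]
Summing over $2d\le k<n$ gives $5\sum_{j<n}\E\{\zeta(j)\}\ge(n-2d)/4$. So $\sum_{j<n}\E\{z(j)\}\le9n/20+d/10$, and
\[
\E\{\log|x(n)|\}\ge\frac n{20}\log(\alpha^{11}\rho^9)-\frac d{10}\log\frac\alpha\rho.
\]
Now $\alpha^{11}\rho^9>1.02$, while $\log|x(n)|\le1\{|x(n)|>1\}\,n\log\alpha$. Therefore $\liminf_n\Prob\{|x(n)|>1\}>0$, which excludes stochastic stability.

\section{Proof of Theorem~\ref{thm:short}}\label{app:short}
A start sequence is used only if the input has been zero from its stamp until the run begins. A running sequence is used only if its stamp lies in the current run. The induction in Lemma~\ref{lem:consistent} therefore gives $u(k)=\kappa(x(k))$ throughout every run.

Consider a cycle consisting of a pause $[t,s)$ of length $I$ and a run of length $R\in[L,\infty]$. These times depend only on the network. The times $t$, $s-D$ and $s+R$ are stopping times of $\{\F_k\}$. Since $D\ge1$, so is $s-1$, and $I$ is $\F_{s-1}$-measurable. For $0<\varepsilon\le1$, the cycle multiplies $V^\varepsilon$ by at most $\alpha^{\varepsilon I}\rho^{\varepsilon R}$. If $R=\infty$, this factor is read as zero and there are no further cycles. The sum of $V^\varepsilon$ over the cycle is at most
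\[
\big(I+(1-\rho^\varepsilon)^{-1}\big)\alpha^{\varepsilon I}V(x(t))^\varepsilon.
\]
Summing a geometric series over the cycles, we obtain $\sum_k\E\{V(x(k))^\varepsilon\}<\infty$, provided that constants $C_1<\infty$ and $\chi<1$ satisfy
\begin{equation}\label{eq:cycle}
\E\{I\alpha^{\varepsilon I}\mid\F_t\}\le C_1,\qquad
\E\{\alpha^{\varepsilon I}\rho^{\varepsilon R}\mid\F_t\}\le\chi
\end{equation}
in every cycle.

Let $1/\beta$ be the smallest stationary probability of $\xi$. By the strong Markov property, an event concerning the network strictly after a stopping time has conditional probability at most $\beta$ times its stationary probability. We use this bound repeatedly.

\emph{Pauses.} Write $I=G_1+G_2+D$. Here $t+G_1$ is the first measurement time after $t$, and $G_2\ge0$ is the further wait for a delay of at most $D$. The event $G_1>n$ requires $n$ consecutive losses after $t$. The event $G_2>n$ requires $n$ consecutive delays larger than $D$ after $t+G_1$. Hence, for every $z\ge1$ with $z\max\{r_s,r_D\}<1$, there is a constant $C(z)$, independent of $L$ and $N$, such that
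\begin{equation}\label{eq:pause}
\E\{z^I\mid\F_t\}\le\E\{Iz^I\mid\F_t\}\le C(z).
\end{equation}

\emph{Part (b).} If $\alpha\max\{r_s,r_\infty\}<1$, choose $D$ with $\alpha r_D<1$. Since $R\ge L$, \eqref{eq:cycle} holds with $\varepsilon=1$ as soon as $C(\alpha)\rho^L<1$. Conversely, if $\delta(j)=\infty$ for $-N<j<k$, then $\mu(0)=\dots=\mu(k-1)=\alpha$. Thus $\Lambda_N\ge\alpha r_\infty$ for every $N$, and Theorem~\ref{thm:main}(c) applies.

\emph{Part (a).} As in Appendix~\ref{app:main}, we may increase $\rho$ to a positive value while keeping \eqref{eq:condS} at $N^\star$. Fix $D$ with $r_D<1$ and $z_0>1$ with $z_0\max\{r_s,r_D\}<1$. Put $\bar I=\log C(z_0)/\log z_0$. Jensen's inequality and \eqref{eq:pause} give
\begin{equation}\label{eq:jensen}
\E\{z^I\mid\F_t\}\le z^{\bar I},\qquad1\le z\le z_0.
\end{equation}
Choose $\ell\in\N$ with
\[
\beta\Big(\Prob\{\gamma(0)=\dots=\gamma(\ell-1)=0\}+\sum_{i>\ell}\pi_i\Big)\le\frac12.
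\]
Set $L=2\ell$, and choose $m\ge D+L$ with $16\beta^2\bar I\pi_m\le1$. All these choices depend only on the network.

Suppose a measurement is received in $[s,s+\ell)$. Then all packets sent from time $s+\ell$ on have stamps at least $s$. A new pause can then begin at a time $j\ge s+2\ell$ only if none of the last $\min\{N,j-s-\ell+1\}$ packets has arrived by time $j$. A union bound gives, for all real $n\ge0$,
\begin{equation}\label{eq:run}
\Prob\{R\le n\mid\F_{s-1}\}\le\tfrac12+\beta n\pi_N.
\end{equation}

Splitting a window of $N=N^\star+m$ packets into its oldest $m$ and its newest $N^\star$ gives $\pi_N\le\beta\pi_m\pi_{N^\star}$. Also, \eqref{eq:condS} implies $\pi_{N^\star}\log\alpha<\log(1/\rho)$. By the choice of $m$, $16\beta\bar I\pi_N\log\alpha<\log(1/\rho)$. So there is a real $n>0$ with
\[
4\beta n\pi_N\le1,\qquad n\log(1/\rho)>4\bar I\log\alpha.
\]
By \eqref{eq:run}, $\Prob\{R>n\mid\F_{s-1}\}\ge1/4$. Together with \eqref{eq:jensen}, this gives, whenever $\alpha^\varepsilon\le z_0$,
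\[
\E\{\alpha^{\varepsilon I}\rho^{\varepsilon R}\mid\F_t\}
\le\alpha^{\varepsilon\bar I}\,\frac{3+\rho^{\varepsilon n}}4.
\]
At $\varepsilon=0$ the right side equals $1$ and has derivative $\bar I\log\alpha-\frac n4\log(1/\rho)<0$. With \eqref{eq:pause}, this establishes \eqref{eq:cycle} for small $\varepsilon>0$. The NCS is stochastically stable with $\varphi=\varphi_1^\varepsilon$.

\end{document}
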